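# The Worst-Case Consensus Exponent of K-Topical Multi-Agent Systems on Nilpotent Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study type-K monotone and plus-homogeneous ("K-topical") multi-agent systems with bounded initial states on strongly connected, possibly infinite, periodic networks. Suppose that the symmetry group is nilpotent of class $c$, and that the local rules are continuously differentiable with positive gains at consensus. We prove that the largest disagreement between neighbors at time $t$ is $O(t^{-\alpha_c})$, where
$$\alpha_c=\frac{1}{2\cdot 3^{c-1}}.$$
The same holds for nonsmooth and time-varying rules whose gains are bounded above and away from zero.

The exponents $1/2,\,1/6,\,1/18,\dots$ are optimal. For every $c$ we give a group of class $c$ and a continuously differentiable protocol for which no larger exponent is valid, although the linearized protocol has exponent $1/2$.

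In particular, consensus holds on every Cayley graph of polynomial growth. We finally show that it can fail on a Cayley graph of subexponential growth, where all translation-invariant linear protocols of the same kind succeed.

## I. Introduction

A dynamical system is *topical* if its flow preserves the componentwise order and commutes with the addition of constants. It is *K-topical* if, in addition, a strict inequality in one component of two ordered states persists in that component. Deplano, Franceschelli and Giua [1] proposed these systems as a nonlinear substitute for row-stochastic matrices. They studied consensus for finitely many agents with $C^1$ local rules, and suggested that the theory of linear consensus be redeveloped in this setting.

Their argument is qualitative and uses the finiteness of the network. For large networks one needs estimates that do not depend on the number of agents. The standard test case is a lattice, or more generally a Cayley graph, on which all agents use the same rule. Here the linear theory is simple: on every Cayley graph of polynomial growth, the Laplacian protocol brings neighbors within $O(t^{-1/2})$ of each other. We ask how much of this statement follows from K-topicality and symmetry alone.

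### A. Main contributions

All networks below are strongly connected, all initial states are bounded, and consensus states are equilibria. The results hold in continuous and in discrete time. The first two determine the worst-case exponent in each nilpotency class.

- On a network that is periodic under a nilpotent group of class $c$, the disagreement between neighbors is $O(t^{-\alpha_c})$ whenever the gains are bounded above and away from zero. The rules may be nonsmooth and may switch in time (see Theorem 1).
- On the group of $(c+1)\times(c+1)$ unitriangular integer matrices, no larger exponent is valid, even for one fixed $C^1$ protocol and one fixed initial state (see Theorem 2).

Thus, among groups of polynomial growth, only the virtually abelian ones guarantee the linear rate for all protocols that are periodic under a subgroup of finite index (see Corollary 1).

We then consider $C^1$ rules as in [1], whose gains need to be positive only at consensus.

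- Consensus holds, at the rate above, on every periodic network of polynomial growth (see Theorem 3).
- Polynomial growth cannot be replaced by subexponential growth, in contrast with the linear case (see Theorem 4).

### B. Literature review

Type-K monotone maps were introduced by Jiang [2]. Lins [3] extended the convergence theorem to cones in Banach spaces, assuming that orbits have compact closure; this fails in general on infinite networks. Recent finite-dimensional developments are in [4]. Linear consensus on Cayley graphs and on infinite chains is studied in [5], [6].

For a linear protocol on a Cayley graph, consensus amounts to the constancy of bounded harmonic functions [7]. This holds on abelian groups [8], on nilpotent groups [9] and, for finite range, on all groups of subexponential growth [10]. The rate $t^{-1/2}$ for the Laplacian under polynomial growth follows from the gradient estimates of Hebisch and Saloff-Coste [11]. Linear counterexamples on groups of subexponential growth exist, but require infinite range [12], [13].

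Topical rules on $\mathbb Z^d$ also appear as deterministic growth models [14]. The closest precedent for our upper bound is the method of doubling variables, in which the modulus of continuity of a solution is compared with a one-dimensional heat equation; see Ishii and Lions [15] and Andrews and Clutterbuck [16]. The case $c=1$ of Theorem 1 is a discrete version of that idea. Induction along a central series is classical in the linear theory [9], and the mismatch between left and right translations is known to obstruct Lipschitz estimates on the Heisenberg group [17]. To our knowledge, the exponents $\alpha_c$ for $c\ge2$ and the protocols that attain them are new. The growth estimate in Theorem 4 uses the inverted-orbit method of Bartholdi and Erschler [18].

### C. Structure of the paper

Section II defines the model. Section III proves the upper bound and Section IV its optimality. Section V treats $C^1$ rules with possibly vanishing gains. Section VI gives applications, and Section VII lists what remains open.

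## II. Notation and preliminaries

We write $r^+=\max\{r,0\}$, and $\|\cdot\|$ is the sup-norm. The symbol $\partial x(t)$ means $\dot x(t)$ in continuous time and $x(t+1)-x(t)$ in discrete time.

### A. Groups

Let $\Gamma$ be a group with a finite symmetric generating set and word length $|\cdot|$. Put $a^w=w^{-1}aw$ and $[a,w]=a^{-1}a^w$. The identities $[a,uv]=[a,v][a,u]^v$ and $[ab,w]=[a,w]^b[b,w]$ give the following fact.

**Remark 1.** For $n\ge1$, the element $[a^n,w]$ is a product of $n|w|$ elements $[a,s]^u$, where $s$ is a generator and $|u|\le |w|+(n-1)|a|$.

Let $\Gamma_1=\Gamma$ and $\Gamma_{j+1}=[\Gamma_j,\Gamma]$. The group is *nilpotent of class at most $c$* if $\Gamma_{c+1}=\{1\}$. It has a property *virtually* if a subgroup of finite index has it. By Gromov's theorem [19], the balls of $\Gamma$ grow polynomially if and only if $\Gamma$ is virtually nilpotent.

### B. Periodic multi-agent systems

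A *$\Gamma$-periodic network* has agents $\mathcal V=\Gamma\times\{1,\dots,m\}$. For each type $k$ a finite set $\mathcal S_k\subset\mathcal V\setminus\{(1,k)\}$ is given, and the neighbors of $i=(g,k)$ are the agents $(gs,l)$ with $(s,l)\in\mathcal S_k$. For a bounded state $x$, let
$$\nabla x(i)=\big(x_{(gs,l)}-x_i\big)_{(s,l)\in\mathcal S_k}.$$
A *$\Gamma$-periodic multi-agent system* (MAS) is
$$\partial x_i=F_k\big(t,\nabla x(i)\big),\qquad i=(g,k)\in\mathcal V. \tag{1}$$
It is plus-homogeneous, and left translations by $\Gamma$ map solutions to solutions. When $m=1$ we speak of a *Cayley network*. A $\Gamma$-periodic MAS is also periodic under any subgroup of finite index, with more types.

**Assumption 1.** The network is strongly connected, and $F_k(t,0)=0$.

For a Cayley network, strong connectivity is equivalent to the existence of a globally reachable node, the condition used in [1]. We put
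$$\operatorname{osc}(x)=\sup_i x_i-\inf_i x_i,\qquad \Delta(x)=\sup_i\|\nabla x(i)\|.$$
The MAS *achieves consensus* if $\Delta(x(t))\to0$ for every bounded initial state. On an infinite network one cannot ask for convergence to a single constant, which already fails for the heat equation on $\mathbb Z$.

### C. K-topical protocols

**Definition 1 (Smooth K-topicality).** The MAS is *smooth K-topical* if each $F_k$ is independent of $t$ and of class $C^1$, and its partial derivatives are nonnegative everywhere and positive at the origin. In discrete time, their sum must also be less than $1$.

**Definition 2 (Uniform K-topicality).** The MAS is *uniformly K-topical* with constant $\lambda>0$ if each $F_k(t,\cdot)$ is Lipschitz with partial derivatives in $[\lambda,1/\lambda]$ almost everywhere. In continuous time, $F_k$ is piecewise continuous in $t$. In discrete time, the sum of the partial derivatives must be at most $1-\lambda$.

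In both cases, changing one argument of $F_k$ at a time shows that the difference $e$ of two bounded solutions satisfies
$$\partial e_i=\sum_j q_{ij}(t)(e_j-e_i), \tag{2}$$
with bounded rates $q_{ij}\ge0$ carried by the edges. In discrete time, $\sum_jq_{ij}\le1$. This gives the usual comparison principle: a bounded subsolution that starts below a bounded supersolution stays below it. In particular, solutions exist for all $t\ge0$ and stay between $\inf x(0)$ and $\sup x(0)$.

## III. Uniformly K-topical systems

We state the upper bound first and prove it after three lemmas.

**Theorem 1 (Consensus rate).** *Let $\Gamma$ be nilpotent of class at most $c$, with $c\ge1$. Consider a $\Gamma$-periodic MAS that satisfies Assumption 1 and is uniformly K-topical with constant $\lambda$. Then every bounded solution satisfies*
$$\Delta(x(t))\le C\operatorname{osc}(x(0))\,(1+t)^{-\alpha_c},\qquad t\ge0,$$
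*where $C$ depends only on the network and on $\lambda$.*

In this section, constants may also depend on fixed elements of $\Gamma$, but not on the rules, the solution or the time. Rescaling the state preserves $\lambda$, so we assume $\operatorname{osc}(x(0))\le1$.

**Lemma 1.** *For each finite $\mathcal R\subset\Gamma$ there are an integer $\tau\ge1$ and constants $\kappa,C>0$ with the following property. If $e$ is the difference of two bounded solutions, then $e(t+\tau)=Pe(t)$ for a row-stochastic matrix $P$ such that, for every $i=(g,k)$,*
$$P_{i,(gw,l)}\ge\kappa\quad(w\in\mathcal R,\ 1\le l\le m),\qquad \sum_{w,l}P_{i,(gw,l)}(1+|w|)^c\le C.$$

*Proof.* Choose $\tau$ so that $(g,k)$ is joined to each $(gw,l)$, $w\in\mathcal R$, by a directed path of length at most $\tau$.

In discrete time, (2) gives $P$ as a product of $\tau$ stochastic matrices supported on the edges and the diagonal, where their entries are at least $\lambda$. Both claims follow.

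In continuous time, let $\nu$ bound $\sum_jq_{ij}$ and write (2) as $\dot e=\nu(A(t)-I)e$, with $A(t)$ stochastic. Then
$$P=e^{-\nu\tau}\sum_{r\ge0}\nu^r\int_{t<t_1<\dots<t_r<t+\tau}A(t_r)\cdots A(t_1)\,dt_1\cdots dt_r.$$
The $r$-th term has row sums $e^{-\nu\tau}(\nu\tau)^r/r!$ and is supported on displacements $|w|\le Cr$. It is at least $e^{-\nu\tau}(\lambda\tau)^r/r!$ on pairs joined by a path of length $r$. ∎

For $i=(g,k)$ write $ia=(ga,k)$, and define
$$\omega_t(a)=\sup_i|x_{ia}(t)-x_i(t)|.$$
Then $\omega_t(ab)\le\omega_t(a)+\omega_t(b)$. For $1\le j\le c+1$ put
$$\beta_j(t)=(1+t)^{-1/(2\cdot3^{c-j})},\qquad\text{so that }\beta_{j+1}=\beta_j^3.$$
We prove the following statement by downward induction on $j$.

$(H_j)$ *For every $a\in\Gamma_j$ there is $C$ such that, for all $t\ge0$ and $w\in\Gamma$,*
$$\omega_t(a^w)\le C\beta_j(t)\big(1+|w|\beta_j(t)^2\big)^{c-j}.$$

Statement $(H_{c+1})$ is trivial.

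**Lemma 2.** *Assume $(H_{j+1})$ and let $a\in\Gamma_j$. Then, with $\beta_j=\beta_j(t)$,*
$$\omega_t([a,w])\le C\beta_j(1+|w|\beta_j^2)^{c-j}, \tag{3}$$
$$\omega_t([a^n,w])\le C\beta_j^2(1+|w|)^c\qquad\text{for }1\le n\le4/\beta_j. \tag{4}$$

*Proof.* If $j=c$, the commutators are trivial. Otherwise apply $(H_{j+1})$ to the finitely many elements $[a,s]$. By Remark 1,
$$\omega_t([a^n,w])\le Cn|w|\beta_j^3\Big(1+\big(|w|+(n-1)|a|\big)\beta_j^6\Big)^{c-j-1}.$$
Taking $n=1$ gives (3), and $n\beta_j\le4$ gives (4). ∎

The next lemma uses the type-K property through the lower bound on $P_{ii}$.

**Lemma 3.** *Assume $(H_{j+1})$, let $a\in\Gamma_j\setminus\{1\}$, and put*
$$M_t(n)=\sup_i\big(x_{ia^n}(t)-x_i(t)\big).$$
*Take $\tau,\kappa$ from Lemma 1 with $\mathcal R=\{1,a\}$. For $1\le n\le4/\beta_j(t)$,*
$$M_{t+\tau}(n)\le(1-2\kappa)M_t(n)+\kappa M_t(n-1)+\kappa M_t(n+1)+C\beta_j(t)^2. \tag{5}$$

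*Proof.* Fix $i=(g,k)$. The left translate $x'_{(h,l)}=x_{(ga^ng^{-1}h,\,l)}$ is a solution, and $x'_i=x_{ia^n}$. Put $D(i')=x_{i'a^n}(t)-x_{i'}(t)$. For $i'=(gw,l)$, the identity $a^nw=wa^n[a^n,w]$ gives
$$x'_{i'}(t)-x_{i'}(t)\le D(i')+\omega_t([a^n,w]).$$
Apply Lemma 1 to $x'-x$, and use (4) and $D\le M_t(n)$. We obtain
$$x_{ia^n}(t+\tau)-x_i(t+\tau)\le(1-2\kappa)M_t(n)+\kappa\big(D(i)+D(ia)\big)+C\beta_j(t)^2.$$
Finally, at time $t$,
$$D(i)+D(ia)=(x_{ia^{n+1}}-x_i)+(x_{ia^n}-x_{ia})\le M_t(n+1)+M_t(n-1).$$
Taking the supremum over $i$ proves (5). ∎

*Proof of Theorem 1.* Assume $(H_{j+1})$ and keep the notation of Lemma 3. Let $T\ge2\tau$, and put
$$\beta=\beta_j(T),\qquad L=\lceil1/\beta\rceil,\qquad N=\lfloor T/(2\tau)\rfloor.$$
For $T/2\le t\le T$ we have $\beta_j(t)\le2\beta$. Hence (5) holds for $1\le n<L$, with an error at most $C\beta^2$. Also $M_t(0)=0$ and $M_t\le1$.

Let $Z$ be the random walk started at $1$ that moves by $+1$ and by $-1$ with probability $\kappa$ each, and otherwise stays put. Let $\vartheta$ be its hitting time of $\{0,L\}$. The gambler's ruin formulas give
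$$\Pr(Z_\vartheta=L)=\frac1L\le\beta,\qquad \mathbb E\vartheta=\frac{L-1}{2\kappa}\le\frac1{2\kappa\beta}.$$
Iterating (5) backward from time $T$ for $\min\{\vartheta,N\}$ steps yields
$$M_T(1)\le\Pr(Z_\vartheta=L)+\Pr(\vartheta>N)+C\beta^2\,\mathbb E\vartheta.$$
Since $\beta^{-2}\le1+T\le CN$, Markov's inequality bounds the middle term by $C\beta$. Thus $M_T(1)\le C\beta$.

Applying this to $a$ and $a^{-1}$ gives $\omega_T(a)\le C\beta_j(T)$. For $T<2\tau$ the same bound is trivial. Now $a^w=a[a,w]$ and (3) give $(H_j)$, which completes the induction.

By $(H_1)$ for the generators and subadditivity, $\omega_t(w)\le C|w|\beta_1(t)$. It remains to compare different types. Let
$$s(t)=\sup_g\max_{k,l}\big(x_{(g,k)}(t)-x_{(g,l)}(t)\big).$$
Apply Lemma 1, with $\mathcal R=\{1\}$, to $x$ and the zero solution. It shows that $x_{(g,k)}(t+\tau)$ is within $C\beta_1(t)$ of a convex combination of $x_{(g,1)}(t),\dots,x_{(g,m)}(t)$ with all weights at least $\kappa$. Hence
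$$s(t+\tau)\le(1-\kappa)s(t)+C\beta_1(t).$$
Iteration over $[T/2,T]$ gives $s(T)\le C\beta_1(T)$, and therefore $\Delta(x(T))\le C\beta_1(T)$. ∎

## IV. Optimality of the exponent

The proof above loses a cube root at each level of the central series. We now show that this loss occurs. For $c=1$, the heat equation on $\mathbb Z$ with a step as initial state already attains $t^{-1/2}$.

**Theorem 2 (Optimality).** *Let $c\ge2$, and let $\Gamma$ be the group of $(c+1)\times(c+1)$ upper unitriangular integer matrices. If $c=2$, $\Gamma$ may also be any Heisenberg group $\mathbb H_{2d+1}(\mathbb Z)$. There are a MAS on a Cayley network of $\Gamma$ and an initial state $x(0)\in\{0,1\}^\Gamma$ such that:*

1. *the MAS satisfies Assumption 1 and is both smooth and uniformly K-topical;*
2. *its linearization at consensus is a multiple of the Laplacian protocol;*
3. *for every $\eta>0$,*
$$\limsup_{t\to\infty}\ t^{\alpha_c+\eta}\,\Delta(x(t))=\infty.$$

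### A. The network and the protocol

Take a tree on $\{0,\dots,d\}$ with root $0$ and height $c-1$. Node $j\ge1$ has parent $\pi(j)$ and depth $\ell_j$, and $\ell_0=0$. Consider points $(y,z)\in\mathbb Z^d\times\mathbb Z$, with the convention $y_0=1$, and the permutations
$$a_j:\ y_j\mapsto y_j+y_{\pi(j)}\quad(1\le j\le d),\qquad b_j:\ z\mapsto z+y_j\quad(0\le j\le d).$$
They generate a group $\Gamma$, acting on the right. A path gives the unitriangular group, and a star gives $\mathbb H_{2d+1}(\mathbb Z)$. The action is transitive: $b_0$ adds $1$ to $z$, and an iterated commutator of the $a_i$ along the path to $j$ adds $1$ to $y_j$.

Let $\mathcal S=\{a_j^{\pm1},b_j^{\pm1}\}$. Functions of $(y,z)$ lift to $\Gamma$ through $g\mapsto(0,0)g$, so we work with such functions. We write $\nabla_s$ for the increment under $s\in\mathcal S$. The initial state is the indicator of $\{z>0\}$.

The idea is as follows. If the state increases slowly with $z$, its increment under $b_j$ is nearly proportional to $y_j$. The common rule can therefore read $y$, up to a factor, from local differences. It uses this information to create a drift that keeps $y$ small, and this slows the diffusion in $z$.

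Fix $0<\delta<\alpha_c/c^2$ and a large integer $T$. Put
$$K=T^\delta,\qquad\varepsilon=1/\log T,\qquad K_j=K^{c-\ell_j}\quad(j\ge1).$$
Let $\Pi_0=1$ and $\Pi_j=K_j\Pi_{\pi(j)}$, so that $\Pi_j\le K^{c^2-1}$. For $p\in\mathbb R^{\mathcal S}$ define
$$Q_j(p)=\frac{p_{b_j}-p_{b_j^{-1}}}{2\Pi_j},\qquad D_j(p)=\Big(Q_j(p)-\tfrac12\max_{0\le i\le d}Q_i(p)\Big)^+.$$
Let $\operatorname{sat}_D$ be the projection of $\mathbb R$ onto $[-D,D]$, and set
$$G_T(p)=\sum_{j=1}^d\Big(p_{a_j}-2d\,\operatorname{sat}_{D_j(p)}(p_{a_j})\Big),\qquad F_T(p)=\sum_{s\in\mathcal S}p_s+\varepsilon G_T(p).$$
The Lipschitz constant of $G_T$ is bounded in terms of $d$ alone, and $G_T(0)=0$.

### B. A subsolution

Where all $y_j$ are positive, define
$$Y_j=\frac{y_j}{\Pi_j},\qquad Y=\max_{0\le j\le d}Y_j\ge1,\qquad r_j=\frac{y_j}{y_{\pi(j)}}=\frac{K_jY_j}{Y_{\pi(j)}},\qquad W_j=Y_j^2r_j,$$
and
$$\sigma=T+t+\sum_{j=1}^dW_j,\qquad\rho=K^{c^2}\sqrt\sigma,\qquad\phi=\frac z\rho,\qquad u=1-e^{1-\phi}.$$
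With $N=\lceil4/\delta\rceil$, define also the barrier
$$B=\sum_{j=1}^dB_j,\qquad B_j=\Big(\frac{K_j}{\sqrt K\,r_j}\Big)^N.$$

Call $(t,y,z)$ *admissible* if $t\ge0$, all $y_j>0$, $\phi>1$ and $B<1$. At such a point $r_j>\sqrt K$, so $u$ and $B$ are also defined at all its neighbors. Below, $O(\cdot)$ and $o(\cdot)$ refer to $T\to\infty$ with $\delta$ fixed, and are uniform over admissible points.

Since $Y_j^3\le\sigma Y_{\pi(j)}$, induction on the depth gives $Y_j\le\sigma^{(1-3^{-\ell_j})/2}$. Therefore
$$\frac{Y}{\sqrt\sigma}\le T^{-\alpha_c},\qquad\frac{y_j}{\rho}\le\frac{Y}{K\sqrt\sigma}. \tag{6}$$
It follows that
$$Q_j(\nabla u)=\frac{e^{1-\phi}\sinh(y_j/\rho)}{\Pi_j}=(1+o(1))\frac{e^{1-\phi}Y_j}{\rho}. \tag{7}$$
Call $j\ge1$ *active* if $D_j(\nabla u)>0$. By (7), an active $j$ satisfies
$$Y_j\ge Y/3,\qquad r_j\ge K_j/3,\qquad r_i\le3K_j/K\ \text{ for each child } i\text{ of }j. \tag{8}$$

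**Lemma 4.** *Let $0<\theta\le1$. At admissible points,*
$$\|\nabla u\|=O(K^{-1/2}),\qquad\theta F_T(\nabla u)\ge\partial u-O(T^{-2}).$$

*Proof.* The move $a_j^{\pm1}$ multiplies $W_j$ by $(1\pm1/r_j)^3$. For each child $i$ of $j$, it multiplies $W_i$ by $(1\pm1/r_j)^{-1}$. Put $H_j=\sum_{\pi(i)=j}W_i/r_j$. Then
$$\nabla_{a_j^{\pm1}}\sigma=\pm(3Y_j^2-H_j)+O(K^{-1/2})(Y_j^2+H_j),\qquad Y_j^2+H_j\le\frac{\sigma}{\sqrt K}. \tag{9}$$

If $\phi>4\log T$, then $\phi\ge3\log T$ at all neighbors, by (6) and (9). So $\|\nabla u\|=O(T^{-3})$, while $\partial u\le0$, and both claims hold.

Now let $\phi\le4\log T$, and put $U=\phi e^{1-\phi}/(2\sigma)$. Since $K^{-1/2}\log T=o(\varepsilon)$, Taylor's formula with (6) and (9) gives
$$\nabla_{a_j^{\pm1}}u=\mp U(3Y_j^2-H_j)+o(\varepsilon)\,U(Y_j^2+H_j), \tag{10}$$
$$\nabla_{b_j}u+\nabla_{b_j^{-1}}u=O\big(e^{1-\phi}y_j^2/\rho^2\big)=o(\varepsilon)\,UY^2,\qquad\partial u\le-U/2.$$
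The bound on $\|\nabla u\|$ follows from (6), (9), (10) and $\phi e^{1-\phi}\le1$. For the linear part of $F_T$ we get
$$\sum_s\nabla_su+\varepsilon\sum_j\nabla_{a_j}u\ \ge\ \varepsilon U\Big((1-o(1))\sum_jH_j-(3d+o(1))Y^2\Big)\ \ge\ -4d\,\varepsilon UY^2. \tag{11}$$

If $j$ is active, (8) gives $H_j\le9dY^2/K$, and so $\nabla_{a_j}u<0$ by (10). Hence every saturation term contributes a nonnegative amount to $F_T(\nabla u)$. If $Y=1$, we conclude that
$$\theta F_T(\nabla u)\ge-4d\,\varepsilon U\ge\partial u.$$

If $Y>1$, choose $J\ge1$ with $Y_J=Y$. By (7), $D_J\ge e^{1-\phi}Y/(3\rho)$. Thus $J$ is active, and
$$2UY^2\le-\nabla_{a_J}u\le4UY^2.$$
By (6) and the choice of $\delta$,
$$\frac{|\nabla_{a_J}u|}{D_J}\le\frac{6\phi K^{c^2}Y}{\sqrt\sigma}\le24\,T^{c^2\delta-\alpha_c}\log T=o(1).$$
So the $J$-th term is not saturated, and it contributes at least $4d\,\varepsilon UY^2$. With (11), this gives $\theta F_T(\nabla u)\ge0\ge\partial u$. ∎

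**Lemma 5.** *At admissible points,*
$$\|\nabla B\|=O(K^{-1/2}),\qquad F_T(\nabla(u-B))\ge F_T(\nabla u)-O(T^{-2}).$$

*Proof.* Put $n_j=B_j/r_j$ and $n=\sum_jn_j\le K^{-1/2}$. If $i$ is a child of $j\ge1$, then
$$B_i/r_j\le K^{-1/2}(n_i+n_j).$$
Indeed, this is clear if $r_j\ge\sqrt K\,r_i$. Otherwise $B_i/B_j=(r_j/(Kr_i))^N\le K^{-1/2}$.

The move $a_j^{\pm1}$ multiplies $B_j$ by $(1\pm1/r_j)^{-N}$. For each child $i$, it multiplies $B_i$ by $(1\pm1/r_j)^N$. Hence
$$\nabla_{a_j^{\pm1}}B=\mp Nn_j+O(K^{-1/2})\,n.$$
Since $B$ does not depend on $z$, this proves the first claim. For the same reason, $D_j(\nabla(u-B))=D_j(\nabla u)$. Therefore
$$F_T(\nabla u)-F_T(\nabla(u-B))=\sum_j\Big(\nabla_{a_j}B+\nabla_{a_j^{-1}}B+\varepsilon\gamma_j\nabla_{a_j}B\Big),$$
where $|\gamma_j|\le2d$, and $\gamma_j=1$ if $j$ is inactive. The right-hand side equals
$$-\varepsilon N\sum_j\gamma_jn_j+o(\varepsilon)\,n.$$
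The coefficient of each inactive $n_j$ is negative for large $T$. For active $j$, (8) gives $n_j\le(3/\sqrt K)^N=O(T^{-2})$. ∎

*Proof of Theorem 2.* We first combine the rules $F_T$ into one. Take $\delta_k\to0$ and integers $T_k\to\infty$. Let $T_k$ be so large, depending on $\delta_k$, that the estimates of this section apply, and let the shells
$$\mathcal A_k=\{p:\ T_k^{-2}/4\le\|p\|\le4T_k^{-\delta_k/3}\}$$
be disjoint and shrink to the origin.

Let $\chi_k$ be a cutoff that equals $1$ on $[T_k^{-2},T_k^{-\delta_k/3}]$, vanishes outside $[T_k^{-2}/2,\,2T_k^{-\delta_k/3}]$, and satisfies $|\chi_k'(r)|\le2/r$. The Lipschitz constant of $\chi_k(\|p\|)G_{T_k}(p)$ is bounded in terms of $d$. Mollify this function at scale $T_k^{-3}$ to obtain a smooth $\widetilde G_k$ supported in $\mathcal A_k$, and put
$$F(p)=\sum_sp_s+\sum_k\frac{\widetilde G_k(p)}{\log T_k}.$$
This function is smooth away from $0$, and its partial derivatives tend to $1$ at $0$. So $F$ is $C^1$. If $T_1$ is large, its partial derivatives lie in $[1/2,3/2]$. The protocol $\theta F$, with $\theta=1/(4|\mathcal S|)$, therefore has properties 1 and 2 in both time frameworks.

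Fix $(\delta,T)=(\delta_k,T_k)$. By construction, $F=F_T+O(T^{-2})$ on $\{\|p\|\le K^{-1/3}\}$. Define
$$v(t,y,z)=\big(u-B-tT^{-3/2}\big)^+$$
if all $y_j>0$, and $v=0$ otherwise. Where $v>0$, the point is admissible and $\nabla v\ge\nabla(u-B)$. Lemmas 4 and 5 then give
$$\theta F(\nabla v)\ge\partial u-O(T^{-2})\ge\partial u-T^{-3/2}.$$
Since $0$ is a solution and $v$ is nonincreasing in $t$, it follows that $v$ is a subsolution.

Replacing a function $f(y,z)$ by $1-f(y,-z)$ preserves each $Q_j$ at the reflected point and changes the sign of $F_T$. The same argument therefore shows that $1-v(t,y,-z)$ is a supersolution. Since $0\le v\le1$, and $v=0$ for $z\le0$, comparison gives
$$v(t,y,z)\le x(t,y,z)\le1-v(t,y,-z).$$

Now choose
$$y_j=\big\lceil\Pi_j\,T^{(1-3^{-\ell_j})/2}\big\rceil.$$
Then $r_j\sim K_jT^{3^{-\ell_j}}$ and $W_j\sim K_jT$. So at $t=T$ we have $B=o(1)$ and $\rho=O(K^{2c^2}\sqrt T)$.

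Let $J$ have depth $c-1$, so that $y_J\ge T^{1/2-\alpha_c}$. Let $z\in[4\rho,5\rho]$ be a multiple of $y_J$. Then $v(T,y,z)\ge2/3$, and hence
$$x(T,y,z)-x(T,y,-z)\ge1/3.$$
These two points are joined by $2z/y_J=O(K^{2c^2}T^{\alpha_c})$ moves $b_J$. Consequently,
$$\Delta(x(T_k))\ge T_k^{-\alpha_c-3c^2\delta_k}.$$
Since $\delta_k\to0$, property 3 follows. ∎

**Corollary 1.** *Let $\Gamma$ have polynomial growth. Consider the uniformly K-topical MASs that satisfy Assumption 1 and are periodic under a subgroup of finite index of $\Gamma$.*

1. *If $\Gamma$ is virtually abelian, all their bounded solutions satisfy $\Delta(x(t))=O(t^{-1/2})$.*
2. *Otherwise, one of them has a bounded solution for which $\Delta(x(t))$ is not $O(t^{-1/6-\eta})$ for any $\eta>0$.*

*Proof.* The first claim is Theorem 1 with $c=1$.

For the second, pass to a torsion-free nilpotent subgroup of finite index, which is not abelian. We use the Mal'cev correspondence [20]: such a group spans a rational nilpotent Lie algebra $\mathfrak g$, and two finitely generated subgroups spanning the same algebra are commensurable. Divide $\mathfrak g$ by a hyperplane of $[\mathfrak g,\mathfrak g]$ containing $[\mathfrak g,[\mathfrak g,\mathfrak g]]$. The quotient is the sum of a Heisenberg algebra and an abelian one, so $\mathfrak g$ maps onto a Heisenberg algebra.

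The image of the group contains a dilate of $\mathbb H_{2d+1}(\mathbb Z)$ with finite index. Thus a subgroup of finite index of $\Gamma$ maps onto $\mathbb H_{2d+1}(\mathbb Z)$. It is generated by lifts of $\mathcal S$ and a finite symmetric subset of the kernel. Use the rule of Theorem 2 on the lifts, and small positive linear gains on the remaining generators. The solution of Theorem 2 lifts to this network. ∎

## V. Smooth K-topical multi-agent systems

We now allow the gains to vanish away from consensus, as they do under hard saturation.

**Theorem 3 (Polynomial growth).** *Let $\Gamma$ have polynomial growth, and let $c\ge1$ bound the class of a nilpotent subgroup of finite index. Every smooth K-topical $\Gamma$-periodic MAS satisfying Assumption 1 achieves consensus, and each bounded solution satisfies $\Delta(x(t))=O(t^{-\alpha_c})$.*

*Proof.* We may assume that $\Gamma$ is nilpotent. Let $L_k$ be the linear part of $F_k$ at $0$. Let $\chi$ be smooth, compactly supported and equal to $1$ on the unit ball. For small $\eta>0$, the rules
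$$\widetilde F_k(p)=L_k(p)+\chi(p/\eta)\big(F_k(p)-L_k(p)\big)$$
are uniformly K-topical, and they agree with $F_k$ for $\|p\|\le\eta$. It suffices to prove that $\Delta(x(t))\to0$. Indeed, $x$ then eventually solves the modified system, and Theorem 1 applies.

Suppose otherwise. Translations in space and time and a diagonal argument give a bounded nonconstant solution $\xi$, defined for all positive and negative times. Let $M_-<M_+$ be its infimum and supremum over space and time.

By Definition 1, $p\le0$ and $F_k(p)=0$ imply $p=0$. So in continuous time, if a solution defined for all times and bounded above by $M_+$ attains this value at $(t,i)$, its differences at $(t,i)$ vanish. In discrete time the same conclusion holds if it attains $M_+$ at $(t+1,i)$. By compactness of the translates of $\xi$, there is therefore $0<\delta<(M_+-M_-)/2$ such that
$$\xi_i(t)>M_+-\delta\quad\Longrightarrow\quad\|\nabla\xi(t)(i)\|\le\eta,$$
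with $\xi_i(t+1)$ on the left in discrete time. We may assume the same implication when the left side is replaced by $\xi_i<M_-+\delta$.

It follows that
$$v=(\xi-M_++\delta)^+,\qquad\bar v=\min\{\xi-M_-,\delta\}$$
are a subsolution and a supersolution of the modified system. Moreover $v\le\bar v$, because $\bar v=\delta$ wherever $v>0$.

Let $\zeta^T$ solve the modified system with $\zeta^T(-T)=v(-T)$. Then $v\le\zeta^T\le\bar v$. Fix one space-time point where $v>2\delta/3$ and another where $\bar v<\delta/3$. By Theorem 1, $\Delta(\zeta^T(t))\to0$ as $T\to\infty$, uniformly on bounded time intervals, and hence also $\partial\zeta^T\to0$. So the difference between the values of $\zeta^T$ at the two points tends to zero. This contradicts the lower bound $\delta/3$. ∎

For linear protocols, subexponential growth would suffice for consensus. The next theorem shows that for $C^1$ protocols it does not, even with pairwise couplings.

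**Theorem 4 (Subexponential growth).** *There is a group $\Gamma$, generated by a set $\mathcal S$ of nine involutions, with the following properties.*

1. *Its ball of radius $n\ge1$ has at most $\exp(Cn^{0.77})$ elements.*
2. *On every Cayley network of $\Gamma$, every linear protocol satisfying Assumption 1 and Definition 1 achieves consensus.*
3. *There is a smooth and uniformly K-topical MAS*
$$\partial x_g=\frac1{20}\sum_{s\in\mathcal S}h_s(x_{gs}-x_g),\qquad h_s(0)=0,\quad h_s'(0)=1,$$
*with a bounded nonconstant equilibrium. The derivatives $h_s'$ are Hölder continuous with every exponent less than $1$.*

*Proof.* We use three known facts about the first Grigorchuk group $\mathfrak G$, which is generated by four involutions. Here $\gamma\approx0.7674$.

- Its ball of radius $n$ has at most $\exp(Cn^\gamma)$ elements [21].
- It acts on the right on $\{0,1,2,\dots\}$, the orbit of the ray $1^\infty$. Each generator moves each point by at most one, and $n-1$ and $n$ are exchanged by $\mu_n\in\{1,2\}$ generators [18].
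- For every word $s_1\cdots s_n$, the set $\{0\cdot(s_1\cdots s_i)^{-1}:0\le i\le n\}$ has at most $Cn^\gamma$ elements [18].

Let two copies of $\mathfrak G$, with generators $\mathcal S_+$ and $\mathcal S_-$, act on two rays $\{n_+\}$ and $\{n_-\}$. Each copy fixes the other ray. Let $\iota$ exchange $0_+$ and $0_-$, and let $\Gamma$ be generated by $\mathcal S=\mathcal S_+\cup\mathcal S_-\cup\{\iota\}$.

*Property 1.* Take a word of length $n$, and delete the letters $\iota$ to obtain $g\in\mathfrak G\times\mathfrak G$. The word equals $\varpi g$, where $\varpi$ is a product of transpositions $u\iota u^{-1}$ and $u$ runs over prefixes of the shortened word. By the third fact, $\varpi$ moves at most $Cn^\gamma$ points, all within distance $n$ of the origins. There are at most $\exp(Cn^\gamma\log(n+1))$ such permutations, and at most $\exp(Cn^\gamma)$ choices of $g$.

*Property 2.* Let $\mu$ be a finitely supported probability measure on a group of subexponential growth. Suppose that its support contains the identity and generates the group as a semigroup. By [10] and [7], the total variation distance between $\mu^{*n}$ and any fixed left translate of it tends to $0$. This is consensus in discrete time. The continuous-time kernel is a Poisson mixture of such convolution powers, so the same conclusion holds.

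*Property 3.* Choose $\psi$ with $\psi(p)=0$ for $p\le0$ and $\psi(p)=p^2\log^2p$ for $0<p\le p_0$, where $p_0$ is small. Let it be smooth for $p>0$ and constant for large $p$, with $0\le\psi'\le1$. Put
$$h_s(p)=p+\psi(p)\ \ (s\in\mathcal S_+),\qquad h_s(p)=p-\psi(-p)\ \ (s\in\mathcal S_-),\qquad h_\iota(p)=p.$$
Define positive numbers by $f_0=p_0$ and
$$f_n+\mu_n\psi(f_n/\mu_n)=f_{n-1}. \tag{12}$$
Then $f_{n-1}\le2f_n$ and $f_{n-1}-f_n\ge\frac12f_n^2\log^2f_n$. So the number of indices with $2^{-k-1}<f_n\le2^{-k}$ is $O(2^k/k^2)$, and $\sum_nf_n<\infty$. Set
$$X(n_\pm)=\pm\Big(\frac{f_0}2+\sum_{i=1}^n\frac{f_i}{\mu_i}\Big),\qquad x_g=X(0_+\cdot g).$$
At $n_+$, the moves toward the negative ray contribute $-f_n$ to the sum of the couplings. The moves to $(n+1)_+$ contribute $f_n$, by (12). All other moves contribute zero. The negative ray is symmetric, so $x$ is a bounded nonconstant equilibrium. ∎

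## VI. Examples of application

### A. Finite networks

States invariant under left translation by a subgroup of finite index describe a MAS on a finite quotient network. Rings, tori and Heisenberg groups modulo an integer arise in this way. Theorem 1 applies to all quotients with the same constant.

**Corollary 2.** *Under the hypotheses of Theorem 1, on any finite quotient of diameter $D\ge1$, the oscillation of the state is reduced by a factor $\epsilon\le1/2$ within time*
$$C\,D^{2\cdot3^{c-1}}\log(1/\epsilon).$$

*Proof.* We have $\operatorname{osc}(x)\le D\,\Delta(x)$. By Theorem 1, the oscillation halves over every interval of length $\lceil(2CD)^{1/\alpha_c}\rceil$. ∎

On tori this gives the order $D^2$ of the Laplacian protocol, however the common rule switches. Periodicity matters here. On a ring where each agent gives double weight to the neighbor closer to the nearer of two antipodal nodes, even a linear protocol needs time exponential in $D$.

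### B. A Liouville theorem

**Corollary 3.** *Under the hypotheses of Theorem 1, with time-invariant rules, every equilibrium satisfying $|x_{(g,k)}|=o(|g|^{\alpha_c})$ is constant.*

*Proof.* After multiplying the rules by a small constant, we may work in discrete time. Fix $i$, and truncate $x$ to its range on the ball of radius $t+1$ about $i$. The solution started from the truncated state agrees with $x$ at time $t$, at $i$ and at its neighbors. Theorem 1 gives $\|\nabla x(i)\|\le o(t^{\alpha_c})\,t^{-\alpha_c}$. Let $t\to\infty$. ∎

### C. Protocols

**Rank-based averaging.** Let each agent sort its own state and those of its neighbors, and move to an average with fixed positive weights assigned by rank. This rule is uniformly K-topical and in general has no linearization at consensus. Theorem 1 applies to it.

**Stochastic games.** Let two players move a token on a Cayley network of a nilpotent group, with a bounded terminal payoff and no running payoff. Suppose that the transitions are translation invariant, and that staying put and moving to each neighbor have probability at least $\lambda$ under all actions. The Shapley recursion is then uniformly K-topical. Hence the values of the $t$-stage game at neighboring positions differ by $O(t^{-\alpha_c})$.

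**Saturated couplings.** Theorem 3 covers $\dot x_g=\sum_sh_s(x_{gs}-x_g)$ whenever the $h_s$ are nondecreasing and $C^1$, with $h_s(0)=0$ and $h_s'(0)>0$. They need not be odd, and they may be constant outside a small interval.

## VII. Concluding remarks

On periodic networks of polynomial growth, smooth and uniformly K-topical protocols achieve consensus at a polynomial rate. The worst-case exponent over groups of nilpotency class $c$ is $1/(2\cdot3^{c-1})$, while the exponent of the Laplacian protocol does not depend on the class. Under subexponential growth alone, consensus itself can fail.

Three questions remain open. We have not determined the exponent of each individual group of class at least three. We do not know whether the power of the diameter in Corollary 2 is optimal for $c\ge2$. Finally, Theorem 4 does not show that polynomial growth is necessary, and we have no description of the groups on which every smooth K-topical protocol achieves consensus.
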